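# Self-Recognition in Mixed Pre-training: The Price of Label Leakage in Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** OMGPT (Wang et al., 2025) learns to predict the optimal action from a history. A fraction $\kappa$ of its training histories comes from a teacher that plays the optimal action plus noise, and the rest are its own rollouts. The teacher's actions leak the label, so the identification of the trained model with posterior sampling no longer applies. We determine the cost of this leak at the fixed point of training, for $K$-armed Gaussian bandits with an arbitrary bounded prior. Over all teachers, the worst-case Bayesian regret is $\Theta(\min\{T,\sqrt{KT/(1-\kappa)}\})$. Our main result is that the cost becomes additive when the teacher ignores the realized rewards, as OMGPT's teacher does. The regret then exceeds the worst-case regret of posterior sampling by at most $\mathrm{poly}(K,\log T)/(1-\kappa)$, and this dependence on $\kappa$ is optimal up to logarithms. The reason is that the model cannot accumulate much regret without discovering that it generated its own history. After that discovery it runs posterior sampling.

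## 1 Introduction

We consider sequential decision making by a pre-trained sequence model. The model is trained on simulated environments to predict the optimal action from the history, and it is deployed by sampling from its prediction. Under the cross-entropy loss, the ideal predictor is posterior sampling, provided that the actions in the training histories were chosen without access to the hidden environment.

The training procedure of OMGPT does not meet this condition. Its analysis takes the data-generating rule to be a function of the history (Wang et al., 2025, Proposition 5.1 and Claim B.1). The implemented rule is the optimal action plus noise (their Appendix B.2), so in their 20-armed experiment the first action already locates the label to within two positions. Their Algorithm 2 mixes these histories with the model's own rollouts in the proportions $\kappa:1-\kappa$, without marking the source.

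The ideal predictor must therefore guess who produced the history. If it suspects the teacher, it treats its own past actions as expert advice and explores less. This can make it look still more like the teacher. We ask whether the model escapes from this loop, and how much regret it pays first. Our contributions are as follows.

- Mixed pre-training has a unique fixed point. Exact retraining reaches it within $T$ rounds, and some teachers force order $T$ rounds.
- For arbitrary teachers, leakage multiplies the $\sqrt{KT}$ regret rate by $(1-\kappa)^{-1/2}$. The upper and lower bounds match up to a constant.
- For every teacher that ignores the realized rewards, leakage adds only $\tilde O(K^2/(1-\kappa))$ to the worst-case regret of posterior sampling. For teachers like OMGPT's, the term is $\tilde O(K/(1-\kappa))$. Thus, for fixed $K$, a self-generated fraction $\tilde\Theta(T^{-1/2})$ is necessary and sufficient to guarantee $O(\sqrt T)$ regret.

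Section 2 reviews related work and Section 3 defines the problem. Section 4 describes the fixed point, Section 5 analyzes its regret, and Section 6 concludes. All proofs are in the appendix.

## 2 Literature Review

### 2.1 Transformers for Sequential Decision Making

Lee et al. (2023) show that predicting optimal actions yields posterior sampling when the data are *compliant*, meaning that logged actions depend only on observed information. Lin et al. (2024) give finite-sample guarantees. Poddar et al. (2026) train on self-generated contexts with privileged labels and bound the regret by that of posterior sampling plus an approximation term, again under compliance. We know of no earlier regret bound for a mixture of self-generated and non-compliant data.

### 2.2 Imitation of Privileged Experts

Ortega et al. (2021) identify *self-delusion*, in which a model treats its own actions as evidence. Swamy et al. (2022) exhibit the resulting repetition of actions in bandits and prove asymptotic guarantees for on-policy training. These remedies, like DAgger (Ross et al., 2011), rely on the learner's own histories. We study what happens when the misleading histories keep a fixed, possibly dominant, share of the data.

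Our notion of fixed point is the performative stability of Perdomo et al. (2020). Asvin G. and Lindsey (2026) report empirically that post-trained language models recognize their own generations.

### 2.3 Thompson Sampling

Russo and Van Roy (2016) bound Bayesian regret by information gain. Lattimore and Szepesvári (2019) and Bubeck and Sellke (2020) remove logarithmic factors with square-root potentials, which we use in Theorem 5.1.

For two arms and two models, Liu and Li (2016) show that prior mass $p$ on the true model leads to worst-case regret of order $\sqrt{T/p}$. We borrow their observation that an inverse posterior probability is a martingale, and our worst-case lower bound adapts their example. Leakage differs from a wrong prior because the distortion changes at every step and depends on the policy being analyzed.

## 3 Problem Setup

### 3.1 Sequential Decision Making

**Environment Dynamics.** There are $K\ge2$ actions and $T\ge2$ periods. An environment $\gamma\in\Gamma$ is drawn from an arbitrary prior $\mu$. Action $a_t$ yields the reward
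$$R_t=r_{a_t}(\gamma)+\sigma_{a_t}\xi_t,\qquad \xi_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).$$
We assume that $r_c(\gamma)\in[0,B]$ and that the noise levels $\sigma_c\in[1,B]$ are known. The label $a^*=a^*(\gamma)$ is the smallest maximizer of $r_c(\gamma)$.

A policy $\pi$ draws $a_t$ from $\pi_t=\pi(\cdot\mid H_t)$, where $H_t=(a_1,R_1,\dots,a_{t-1},R_{t-1})$. Let $N_{t,c}$ be the number of pulls of $c$ before time $t$, and let $Z_{t,c}$ be the sum of their rewards divided by $\sigma_c^2$. The posterior is
$$P_t(d\gamma)\propto\Lambda_t(\gamma)\,\mu(d\gamma),\qquad \Lambda_t=\exp\sum_c\Big(r_cZ_{t,c}-\frac{N_{t,c}\,r_c^2}{2\sigma_c^2}\Big).\tag{1}$$
Posterior sampling plays $c$ with probability $P_t(a^*=c)$.

**Performance Metric.** We use the Bayesian regret
$$\mathrm{Regret}(\pi)=\mathbb E\sum_{t=1}^T(r_{a^*}-r_{a_t}).$$
Let $\mathrm{R}_{\mathrm{PS}}(T)$ be the supremum, over priors on $\Gamma$, of the Bayesian regret of posterior sampling. Throughout, $C$ denotes an absolute constant that may change between occurrences.

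### 3.2 Examples

- **Multi-armed and linear bandits.** The prior may correlate the arms arbitrarily, so linear bandits with finitely many actions are included.
- **Dynamic pricing.** With finitely many positive prices and Gaussian demand noise, revenue is Gaussian with a known price-dependent variance. After rescaling, any prior on uniformly bounded demand curves is allowed.

## 4 Mixed Pre-training with a Privileged Teacher

### 4.1 Pre-training Data Generation

A *teacher* draws $a_t$ from a kernel $g(\cdot\mid H_t,\gamma)$. We single out two classes.

- The teacher is *open-loop* if $g$ depends only on $\gamma$ and the past actions. An example is an expert who plays a softmax of the true means.
- An open-loop teacher is a *noisy oracle* if it depends on $\gamma$ only through $a^*$. OMGPT's teacher is a noisy oracle.

Let $\mathbb P^g$ and $\mathbb P^\pi$ be the joint laws of the environment and the trajectory under $g$ and $\pi$. For $\kappa\in[0,1)$, put $\varepsilon=1-\kappa$. The training distribution is
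$$\mathbb Q^\pi=\kappa\,\mathbb P^g+\varepsilon\,\mathbb P^\pi .$$

### 4.2 The Stable Policy

We work in the limit of unlimited data and capacity, where minimizing cross-entropy returns the conditional law of the label. A policy is *stable* if $\pi(c\mid H_t)=\mathbb Q^\pi(a^*=c\mid H_t)$ holds $\mathbb P^\pi$-almost surely. *Exact retraining* first fits $\pi^{(0)}$ to $\mathbb P^g$, and then fits $\pi^{(k+1)}$ to $\mathbb Q^{\pi^{(k)}}$.

Write $\mathbf 1_c=\mathbf 1\{a^*=c\}$ and
$$m_t=\prod_{s<t}\pi(a_s\mid H_s),\qquad G_t(\gamma)=\prod_{s<t}g(a_s\mid H_s,\gamma).$$

**Proposition 4.1.** *Up to null sets there is exactly one stable policy $\pi^\circ$. It is defined recursively, on all histories with $m_t>0$, by*
$$\pi^\circ(c\mid H_t)=\frac{\int\mathbf 1_c\,(\varepsilon m_t+\kappa G_t)\,dP_t}{\int(\varepsilon m_t+\kappa G_t)\,dP_t}.\tag{2}$$
*Moreover, $\pi^{(k)}$ agrees with $\pi^\circ$ at all times $t\le k+1$.*

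This period-by-period convergence parallels the forward training of Ross and Bagnell (2010). Its speed cannot be improved in general.

**Proposition 4.2.** *Let $\kappa>0$, and let the teacher play $a^*$ first and uniformly at random afterwards. Then $\mathrm{Regret}(\pi^{(k)})\ge(T-k)\,r_0$, where $r_0$ is the expected regret of one action drawn independently from the prior law of $a^*$.*

## 5 Understanding the Stable Policy as an Algorithm

### 5.1 The Stable Policy as a Mixture of Two Posteriors

Define
$$S_t=\int\Big(1+\frac{\kappa G_t}{\varepsilon m_t}\Big)dP_t .$$
Then $1/S_t$ is the conditional probability, under the training distribution, that $H_t$ is self-generated. By (2), $\pi^\circ$ follows posterior sampling with probability $1/S_t$. Otherwise it samples from the posterior that would be correct had the teacher chosen the past actions. Initially $1/S_1=\varepsilon$.

### 5.2 Regret Analysis

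#### 5.2.1 Multiplicative Cost for Arbitrary Teachers

**Theorem 5.1.**

*(a) For every prior and every teacher,*
$$\mathrm{Regret}(\pi^\circ)\le85B\sqrt{\frac{KT}{1-\kappa}} .$$

*(b) For all $K,T,\kappa$, there are a prior with $B=1$ and a teacher such that*
$$\mathrm{Regret}(\pi^\circ)\ge\frac1{64}\min\Big\{T,\sqrt{\frac{(K-1)T}{1-\kappa}}\Big\}.$$

The teacher in (b) leaks only through its first action. Afterwards it reacts to rewards exactly as the model does, so later actions reveal nothing about the source.

#### 5.2.2 Additive Cost for Open-Loop Teachers

No open-loop teacher can hide in this way.

**Theorem 5.2 (Self-Recognition).** *Let the teacher be open-loop. Put $L=\log(2KBT/\varepsilon)$. Put $K_g=K$ for a noisy oracle and $K_g=K^2$ otherwise. For every prior there is a stopping time $\tau\le T+1$ such that, under $\pi^\circ$:*

*(a) $\mathbb E\sum_{t=\tau}^T(1-1/S_t)\le T^{-2}$. In particular, the run can be coupled with one that switches to exact posterior sampling at time $\tau$, so that the two differ with probability at most $T^{-2}$.*

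*(b) $\mathbb E\sum_{t<\tau}(r_{a^*}-r_{a_t})\le CBK_gL^5/\varepsilon$.*

*Consequently,*
$$\mathrm{Regret}(\pi^\circ)\le \mathrm R_{\mathrm{PS}}(T)+\frac{CBK_gL^5}{1-\kappa}.$$

The theorem needs no gap condition and no condition on the teacher's noise schedule. It does not say that $\tau$ is small. Recognition may be slow, but only while little regret is being incurred.

For intuition, take two arms whose means differ by a small $\Delta$, in an unknown direction. After $n$ pulls, reward noise has moved the posterior log-odds by about $\Delta\sqrt n$. An open-loop teacher cannot follow this movement, so the total evidence against it is of order $\Delta^2n^2$. Recognition thus takes about $1/\Delta$ pulls, while identifying the better arm takes $1/\Delta^2$. The proof must also handle feedback through $m_t$ in (2), which can cancel the movement on typical paths.

The factor $1/(1-\kappa)$ is needed even for the simplest teacher.

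**Proposition 5.3.** *Let $K=2$, $B=1$ and $r_1=1/2$, and let $r_2$ be uniform on $\{0,1\}$. If the teacher always plays $a^*$ and $\kappa>0$, then*
$$\mathrm{Regret}(\pi^\circ)\ge\frac{\kappa}{4(1-\kappa)}\log\Big(1+\frac{(1-\kappa)T}{2\kappa}\Big).$$

Theorem 5.1(a) with $\kappa=0$ gives $\mathrm R_{\mathrm{PS}}(T)=O(B\sqrt{KT})$. For fixed $K$ and $B$, we therefore obtain the following comparison.

| Teachers | Self-generated fraction needed to guarantee $O(\sqrt T)$ regret |
|---|---|
| Arbitrary | $\Theta(1)$ |
| Open-loop | $\tilde\Theta(T^{-1/2})$ |

**Example: OMGPT.** Wang et al. (2025) use a noisy oracle with $\kappa=1/3$. For any bounded prior, including their finite pools of bandit environments, the fixed point has regret at most $\mathrm R_{\mathrm{PS}}(T)+O(BK\log^5(KBT))$.

## 6 Conclusion

Self-generated histories do more than reduce distribution shift. They let the predictor infer that it is the one acting, and hence discard leaked information that is false at test time. Against an open-loop teacher, this inference costs only polylogarithmic regret for fixed $K$ and $\kappa$.

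Our results concern the exact fixed point under cross-entropy, with finitely many actions and Gaussian rewards. They do not cover finite-sample training or the squared and absolute losses. We have not optimized the powers of $K$ and $L$ in Theorem 5.2.

## References

- Asvin G. and J. Lindsey (2026). From simulation to enaction: Post-trained language models recognize and react to their own generations. arXiv:2605.25459.
- S. Bubeck and M. Sellke (2020). First-order Bayesian regret analysis of Thompson sampling. *ALT*.
- A. P. Calderón and A. Zygmund (1952). On the existence of certain singular integrals. *Acta Mathematica*.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- T. Lattimore and C. Szepesvári (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.
- J. Lee et al. (2023). Supervised pretraining can learn in-context reinforcement learning. *NeurIPS*.
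- L. Lin, Y. Bai and S. Mei (2024). Transformers as decision makers: Provable in-context reinforcement learning via supervised pretraining. *ICLR*.
- C.-Y. Liu and L. Li (2016). On the prior sensitivity of Thompson sampling. *ALT*.
- P. Ortega et al. (2021). Shaking the foundations: Delusions in sequence models for interaction and control. arXiv:2110.10819.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt (2020). Performative prediction. *ICML*.
- S. Poddar et al. (2026). Asymmetric on-policy distillation learns in-context exploration. arXiv:2610.30105.
- S. Ross and J. A. Bagnell (2010). Efficient reductions for imitation learning. *AISTATS*.
- S. Ross, G. Gordon and J. A. Bagnell (2011). A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.
- D. Russo and B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
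- G. Swamy, S. Choudhury, J. A. Bagnell and Z. S. Wu (2022). Sequence model imitation learning with unobserved contexts. *NeurIPS*.
- H. Wang, G. Chen, K. Talluri and X. Li (2025). OMGPT: A sequence modeling framework for data-driven operational decision making. arXiv:2505.13580.

## Appendix A. Proofs for Section 4

**Proof of Proposition 4.1.** Under $\mathbb Q^\pi$, the law of $\gamma$ given $H_t$ is proportional to $(\varepsilon m_t+\kappa G_t)\Lambda_t\,d\mu$. Thus stability is equivalent to (2). Since $m_t$ involves only the kernels used before time $t$, induction gives existence and uniqueness.

For the same reason, fitting to a policy that agrees with $\pi^\circ$ up to time $t$ gives a policy that agrees with it up to time $t+1$. At time 1, both $\pi^{(0)}$ and $\pi^\circ$ use the prior law of $a^*$. ∎

**Proof of Proposition 4.2.** Call an action different from $a_1$ a *deviation*. We show by induction that $\pi^{(k)}$ makes at most $k$ deviations.

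Consider a history $H_t$ with $t\ge2$, $\mu(a^*=a_1)>0$ and exactly $k$ deviations. It has positive density under the teacher. It has no other source in the training data of $\pi^{(k)}$: this is immediate for $k=0$, and follows from the induction hypothesis for $k\ge1$. Its label is therefore $a_1$, so $\pi^{(k)}$ plays $a_1$ there.

Hence $a_1$ is played at least $T-k$ times. It is drawn from the prior law of $a^*$, independently of $\gamma$. ∎

## Appendix B. Proofs for Section 5

From now on $\pi=\pi^\circ$, and expectations are under $\mathbb P^{\pi}$ unless stated otherwise.

The ratio $G_t(\gamma)/m_t$ is a supermartingale for the filtration generated by $(\gamma,H_t)$, because $\sum_{c:\pi_t(c)>0}g(c\mid H_t,\gamma)\le1$. Conditioning on $H_t$ shows that, for bounded $f\ge0$,
$$X_t[f]=\int f\,\Big(1+\frac{\kappa G_t}{\varepsilon m_t}\Big)dP_t\tag{3}$$
is a nonnegative supermartingale for the history, with $X_1[f]=\varepsilon^{-1}\int f\,d\mu$. Put $x_t(c)=X_t[\mathbf 1_c]$. Then $S_t=X_t[1]$ and $\pi_t(c)=x_t(c)/S_t$.

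### B.1 Proof of Theorem 5.1

**Upper bound.** Let $\Phi$ be the standard normal distribution function. For a reward $R$ from arm $c$, the variable $\Phi(R/\sqrt{2B^2-\sigma_c^2})\in[0,1]$ has mean $\tilde r_c=\Phi(r_c/(\sqrt2B))$. Put $\tilde r^*=\tilde r_{a^*}$. Then
$$0\le r_{a^*}-r_c\le5B(\tilde r^*-\tilde r_c).$$
It suffices to bound the regret for $\tilde r$ by $17\sqrt{KT/\varepsilon}$.

*Step 1: one component.* Write $\langle\cdot\rangle$ for integration against $P_t$, $\lambda_c(o)$ for the reward density of arm $c$ under $\gamma$, and $\bar r_c=\langle\tilde r_c\rangle$. For each arm $j$ we consider two components, each consisting of a weight $f$ and an action kernel $k$:

- component $(0,j)$ has $f=\mathbf 1_j$ and $k=\pi_t$;
- component $(1,j)$ has $f=\mathbf 1_j\,\kappa G_t/(\varepsilon m_t)$ and $k=g(\cdot\mid H_t,\gamma)$.

Fix a component and let $V_t=\langle f\rangle$. Components with $V_t=0$ contribute nothing and are omitted. After action $c$ and reward $o$,
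$$V_{t+1}=\frac{\langle fk(c)\lambda_c(o)\rangle}{\pi_t(c)\langle\lambda_c(o)\rangle}.$$
Therefore
$$\eta_t^2:=\sum_c\int\Big(\sqrt{\langle fk(c)\lambda_c(o)\rangle}-\sqrt{V_t\pi_t(c)\langle\lambda_c(o)\rangle}\Big)^2do=2\sqrt{V_t}\Big(\sqrt{V_t}-\mathbb E\big[\sqrt{V_{t+1}}\mid H_t\big]\Big).$$
Define $V_t^*\le V_t$ and $\eta_t^*$ in the same way, with $f\tilde r^*$ in place of $f$. Put $\chi_t=2(\eta_t+\eta_t^*)$. Telescoping gives
$$\sum_t\mathbb E\big[\chi_t^2/\sqrt{V_t}\big]\le32\sqrt{V_1}.\tag{4}$$

We next pass from these joint Hellinger distances to conditional means, in the spirit of Foster et al. (2021). Let $v=V_t^*/V_t$ and
$$\alpha_c=\sqrt{\langle fk(c)\tilde r_c\rangle}-\sqrt{V_t\pi_t(c)\bar r_c},\qquad \alpha_c^*=\sqrt{\langle fk(c)\tilde r^*\rangle}-\sqrt{V_t\pi_t(c)v}.$$
The reverse triangle inequality in $L^2$ gives $\|\alpha^*\|_2\le\eta_t^*$. Applied with the transformed reward as a weight, it gives $\|\alpha\|_2\le\eta_t$. Since $\tilde r_c\le\tilde r^*$,
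$$\sqrt{V_t\pi_t(c)}\,\big(\sqrt{\bar r_c}-\sqrt v\big)\le\alpha_c^*-\alpha_c,$$
with equality for $c=j$. Put $D_c=(\bar r_c-v)^+$ for $c\ne j$, and $D_j=|\bar r_j-v|$. As $\bar r_c,v\in[0,1]$, we obtain
$$V_t\sum_c\pi_t(c)D_c^2\le\chi_t^2.\tag{5}$$

*Step 2: summing the components.* We drop the index $t$ and mark components by superscripts. Let $p_j=V^{0j}$ and $q_j=V^{1j}$, so that $\pi(j)=(p_j+q_j)/S$. The conditional one-period regret is
$$\sum_jp_j(v^{0j}-\bar r_j)+\sum_{c,j}p_c\frac{q_j}{S}(\bar r_c-\bar r_j),$$
because the terms $p_cp_j(\bar r_c-\bar r_j)$ cancel. Also $\bar r_c-\bar r_j\le D^{1j}_c+D^{1j}_j$. Using (5), the bounds $p_c,q_c\le S\pi(c)$ and $S\ge1$, and Jensen's inequality, we get
$$p_jD_j^{0j}\le\sqrt S\,\chi^{0j},\qquad \frac{q_j}S\sum_cp_cD^{1j}_c\le\chi^{1j},\qquad\frac{q_j}SD_j^{1j}\le\chi^{1j}.$$
By Cauchy–Schwarz, (4) and $\mathbb ES_t\le1/\varepsilon$,
$$\mathbb E\sum_{t,j}\sqrt{S_t}\,\chi_t^{0j}\le\big(T\sqrt K/\varepsilon\big)^{1/2}\big(32\sqrt K\big)^{1/2}=\sqrt{32KT/\varepsilon}.$$
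Since $\sqrt{V_t^{1j}}$ is a supermartingale and $\sum_jV_1^{1j}=\kappa/\varepsilon$, the same argument gives
$$\mathbb E\sum_{t,j}\chi_t^{1j}\le\sum_j\sqrt{32\,T\,V_1^{1j}}\le\sqrt{32KT/\varepsilon}.$$
The total is at most $3\sqrt{32KT/\varepsilon}\le17\sqrt{KT/\varepsilon}$.

**Lower bound.** Put $\varrho=\varepsilon/(K-1)$ and $\Delta=\min\{1/2,\,1/(4\sqrt{\varrho T})\}$. Arm 1 has mean $\Delta$ in every environment.

- In $\gamma_1$, which has prior mass $1/2$, all other means are 0.
- In $\gamma_j$ for $j\ge2$, which has prior mass $1/(2K-2)$, arm $j$ has mean $2\Delta$ and the remaining means are 0.

The teacher plays $a^*$ at time 1. It then runs posterior sampling for the prior proportional to
$$\big(\varepsilon\,\mu(a^*=a_1)+\kappa\mathbf 1_{a_1}\big)\,d\mu.$$
By induction, $\pi^\circ$ uses this same kernel from time 2 on, since the common factors of $m_t$ and $G_t$ cancel in (2).

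Condition on $a_1=1$, which has probability $1/2$ independently of $\gamma$. The modified prior odds of $\gamma_j$ against $\gamma_1$ are at most $\varrho$. Under $\gamma_1$, their likelihood ratio has mean one. By Jensen's inequality, the expected number of pulls of $j$ under $\gamma_1$ is at most $T\varrho/(1+\varrho)\le T\min\{\varrho,1/2\}$.

The relative entropy of the trajectory law under $\gamma_1$ with respect to that under $\gamma_j$ is thus at most $2\varrho T\Delta^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Under $\gamma_j$, arm $j$ is therefore pulled at most $3T/4$ times in expectation, and every other pull costs at least $\Delta$. The Bayesian regret is at least $\Delta T/16$, which gives (b). ∎

### B.2 Proof and Discussion of Theorem 5.2

For a noisy oracle, let $\bar G_t$ be the uniform average of $G_t$ over the $K$ labels. Otherwise let $\bar G_t=\int G_t\,d\mu$. In both cases $\bar G$ is a law on action sequences that does not involve rewards. The process $U_t=\bar G_t/m_t$ is a supermartingale with $U_1=1$.

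For an ordered pair of distinct arms $(a,b)$, put
$$y_t=X_t\big[\mathbf 1_a(r_a-r_b)/B\big]\in[0,x_t(a)].$$
The following lemma is the main step. It is proved in Section B.2.2.

**Lemma B.1.** *Fix $(a,b)$, $\bar U>0$ and $\rho,\Delta\in(0,1]$. Call a time $t\le T$ regular if*
$$\bar U/2\le U_t\le2\bar U,\qquad\min\{\pi_t(a),\pi_t(b)\}\ge\rho,\qquad y_t\ge\Delta\,x_t(a).$$
*There is an integer $N=N(\rho,\Delta)\le C\log^4(e/\Delta)/(\rho\Delta)$ such that, given any history $H_{t_0}$, the times $t_0,\dots,t_0+N$ are all regular with probability at most $1/2$.*

By iteration, a run of consecutive regular times has expected length at most $2N$.

#### B.2.1 Proof of Theorem 5.2

*Step 1: the recognition time.* We claim that
$$S_t-1\le M\,U_tA_t/\varepsilon,\tag{6}$$
where $M\ge K$, $A_t$ is a nonnegative martingale with $A_1=1$, and $U_tA_t$ is a supermartingale. For a noisy oracle, take $M=K$ and $A_t=1$.

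In general, view $\Lambda_t$ as a function of $r\in\mathbb R^K$. By (1) and Jensen's inequality, its average over the cube $r+[-T^{-1/2},T^{-1/2}]^K$ is at least $e^{-1/6}\Lambda_t(r)$. Let $\mu_0$ be uniform on $[-1,B+1]^K$. It follows that
$$\sup_{r\in[0,B]^K}\Lambda_t(r)\le M\int\Lambda_t\,d\mu_0,\qquad M=(2B\sqrt T)^K.$$
Thus (6) holds with $A_t=\int\Lambda_td\mu_0\big/\int\Lambda_td\mu$. The martingale claims hold because $\mathbb E[A_{t+1}\mid H_t,a_t]=A_t$ and $U_{t+1}$ is determined by $(H_t,a_t)$.

Let $\delta=\varepsilon/(MT^3)$. Let $\tau$ be the first time with $U_t\le\delta$, capped at $T+1$. By optional stopping, for each $t\le T$,
$$\mathbb E\big[(S_t-1)\mathbf 1\{t\ge\tau\}\big]\le M\delta/\varepsilon=T^{-3}.$$
The total variation distance between $\pi_t$ and posterior sampling is at most $1-1/S_t\le S_t-1$. This proves (a). Conditioning on $H_\tau$ then bounds the expected regret from time $\tau$ on by $\mathrm R_{\mathrm{PS}}(T)+B/T$.

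*Step 2: epochs.* The regret before $\tau$ equals $B\sum_{a\ne b}\mathbb E\sum_{t<\tau}c_t$, where
$$c_t=\pi_t(b)\int\mathbf 1_a\frac{r_a-r_b}B\,dP_t\le\min\{1,\pi_t(b)y_t\}.$$
Fix $(a,b)$. Let $\zeta$ be the first time with $\min\{y_t,x_t(b)\}\le\delta$, capped at $\tau$. This minimum is a supermartingale and dominates $\pi_t(b)y_t$. So the times $\zeta\le t<\tau$ contribute at most $T\delta$.

Consider the five supermartingales $U_t,S_t,x_t(a),x_t(b),y_t$. Set $\nu_1=1$. Let $\nu_{i+1}$ be the first time after $\nu_i$ at which one of them leaves the range between half and twice its value at $\nu_i$, capped at $\zeta$.

Suppose $\nu=\nu_i<\zeta$. All times in $[\nu_i,\nu_{i+1})$ are regular for
$$\bar U=U_\nu,\qquad\rho=\tfrac14\min\{\pi_\nu(a),\pi_\nu(b)\},\qquad\Delta=\frac{y_\nu}{4x_\nu(a)}.$$
At these times,
$$c_t\le8\pi_\nu(b)y_\nu=128\,\rho\Delta\max\{x_\nu(a),x_\nu(b)\}.$$
The conditional expected length of the epoch is at most $CL^4/(\rho\Delta)$. This follows from Lemma B.1 if $\Delta\ge1/T$, and from the trivial bound $T$ otherwise. By optional stopping, epoch $i$ contributes at most $CL^4(x_1(a)+x_1(b))$ in expectation.

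*Step 3: the number of epochs.* Let $\Psi_t$ be the tenth root of the product of the five processes. On $\{\nu_i<\zeta\}$, let $w_1,\dots,w_5$ be the ratios of their values at $\nu_{i+1}$ to those at $\nu_i$. Put
$$W=\frac1{10}\sum_j(1+w_j),\qquad D=\sum_j(\sqrt{w_j}-1)^2.$$
Then $\mathbb E[W\mid H_{\nu_i}]\le1$ and $W\le3/2+D/5$. The AM–GM inequality gives
$$\Psi_{\nu_{i+1}}/\Psi_{\nu_i}\le\frac15\sum_j\sqrt{w_j}=W-D/10.$$
If $\nu_{i+1}<\zeta$, then $D\ge1/12$, and so $D/10\ge W/200$. By induction,
$$\mathbb E\big[\Psi_{\nu_{i+1}}\mathbf 1\{\nu_{i+1}<\zeta\}\big]\le e^{-i/200}\,\Psi_1.$$
We have $\Psi_1\le\delta^{-1/2}$, and $\Psi_t\ge\delta^{1/2}$ before $\zeta$. Hence more than $\lceil400\log(1/\delta)\rceil$ epochs occur with probability at most $\delta$. Since $c_t\le1$,
$$\mathbb E\sum_{t<\tau}c_t\le2T\delta+CL^4\log(1/\delta)\,\big(x_1(a)+x_1(b)\big).$$
Now sum over pairs, using $\sum_cx_1(c)=1/\varepsilon$ and $T\delta\le1/K$. Finally, $\log(1/\delta)$ is at most $CL$ for a noisy oracle and at most $CKL$ otherwise. This proves (b) and the theorem. ∎

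**Discussion of the technique.** To prove Lemma B.1, we feed the same actions to two copies of the model with different reward noise. If both copies resemble one open-loop law, they must resemble each other. We perturb the noise so that the reward sums separate and then rejoin.

When feedback through $m_t$ is weak, the copies disagree while the sums are apart. When it is strong, it can compensate for the perturbation, but the compensation must then be undone or it causes disagreement later. A stopping-time decomposition in the style of Calderón and Zygmund (1952) chooses the right duration of perturbation on each part of the path.

#### B.2.2 Proofs of Lemmas

We first bound how often two laws can disagree while their likelihood ratio stays bounded.

**Lemma B.2.** *Let $m,m'$ be laws on action sequences of a fixed length, with the same support and with kernels $\pi_t,\pi_t'$. Let $d_t$ be the log-likelihood ratio of the actions before $t$, and let*
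$$u_t=\log\frac{\pi_t(a)}{\pi_t(b)}-\log\frac{\pi'_t(a)}{\pi'_t(b)}.$$
*Fix $h\in(0,2]$ and $\rho\in(0,1]$. Put $e_t=\min\{1,\,u_t^2/(|d_t|+h)^2\}$ if $|d_t|\le2$ and these four probabilities are at least $\rho$, and $e_t=0$ otherwise. Let*
$$Y=\rho\sum_te_t+\#\{\text{crossings of }[h,2h]\text{ by }|d_t|\text{, in either direction}\}.$$
*Then $Y$ has expectation at most $C/h$ under $(m+m')/2$.*

*Proof.* Under this mixture, $V_t=\tanh(d_t/2)$ is a martingale in $[-1,1]$ that starts at 0. The interval $[\tanh(h/2),\tanh h]$ has length at least $h/C$. Doob's upcrossing inequality for $|V_t|$ therefore bounds the expected number of crossings by $C/h$.

Let $\psi(v)=|v|-h\log(1+|v|/h)$. Then $0\le\psi\le1$ on $[-1,1]$ and $\psi''(v)=h/(h+|v|)^2$. The nonnegative remainders
$$\psi(V_{t+1})-\psi(V_t)-\psi'(V_t)(V_{t+1}-V_t)$$
thus have total expectation at most 1.

Suppose $e_t>0$. One of the actions $a,b$ changes $d_t$ by at least $j=\frac12\min\{|u_t|,|d_t|+h\}\le2$, and this action has probability at least $\rho$. It moves $V_t$ by at least $c_1j$, where $c_1=\frac12\cosh^{-2}(2)$. Along the first $c_1j$ of that move, $h+|v|\le2(|d_t|+h)$. The remainder is then at least $c_1^2he_t/32$. Summing over $t$ completes the proof. ∎

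**Proof of Lemma B.1.**

*Step 1: scales.* Let $k$ be the least positive integer with $2^{k-1}\Delta\ge2^{17}k$. Then $k\le C\log(e/\Delta)$. The *scales* are $n=1,2,4,\dots,2^{k-1}$. Put
$$s=\frac1{64k},\qquad v_n=\frac{s\Delta\sqrt n}{32},\qquad h_n=\frac{v_n\sqrt n}{64}=\frac{\Delta n}{2^{17}k}.$$
At the top scale, $1\le h_n\le2$. For a large absolute integer $C_0$, set
$$n_*=3\cdot2^{k-1}C_0k^2,\qquad\ell=\lceil\rho^{-1}\log(8n_*)\rceil,\qquad N=n_*\ell.$$
Then $N$ has the claimed size, $n_*\ge C_0k^3/\Delta$, and $\rho\ell\ge1$.

Divide the times $t_0,\dots,t_0+N-1$ into $n_*$ *slots* of length $\ell$. At scale $n$, group the slots into consecutive *blocks* of $3n$ slots. Each block of scale $2n$ is the parent of two blocks of scale $n$. The *type* of a block is its scale together with the parity of its position. There are $2k$ types.

*Step 2: decoupling actions from noise.* Condition on $H_{t_0}$. Let $\omega$ consist of $\gamma\sim P_{t_0}$ and independent standard normal noises, indexed by slot, arm and pull number within the slot. The next $N$ actions $\mathbf a$ and the array $\omega$ determine the history. Let $m(\mathbf a\mid\omega)$ be the conditional probability of these actions under $\pi^\circ$, and $\bar G(\mathbf a)$ their conditional probability under $\bar G$.

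Suppose that the conclusion of the lemma fails. Let $E$ be the event that the times $t_0,\dots,t_0+N$ are all regular and every slot contains both $a$ and $b$. Then
$$\mathbb P^\pi(E)\ge\tfrac12-2n_*(1-\rho)^\ell\ge\tfrac14.$$
On $E$,
$$\bar G(\mathbf a)/m(\mathbf a\mid\omega)=U_{t_0+N}/U_{t_0}\in[1/4,4].\tag{7}$$
Let $\bar{\mathbb P}$ be the law under which $\mathbf a\sim\bar G$ is independent of $\omega$. By (7), $\bar{\mathbb P}(E)\ge1/16$.

*Step 3: perturbing the noise.* For a block $I$ of scale $n$, put $w=(2n(\sigma_a^2+\sigma_b^2))^{-1/2}$, so that $nw\ge\sqrt n/(2B)$. Define a unit vector in the noise space as follows. In each slot of the first third of $I$, it has entry $w\sigma_a$ at the first pull of $a$ and entry $-w\sigma_b$ at the first pull of $b$. In each slot of the last third, it has the opposite entries. All other entries are zero. Let $z_I$ be the noise coordinate along this vector.

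For a given type, obtain $\omega'$ from $\omega$ by replacing $z_I$ with an independent standard normal $z_I'$, for every block $I$ of that type. Primes denote quantities computed from $(\mathbf a,\omega')$, and $E'=\{(\mathbf a,\omega')\in E\}$. Let $\mathbf e\in\mathbb R^K$ have entry $1$ at $a$, entry $-1$ at $b$, and zeros elsewhere. On $E$:

- $Z_t'=Z_t+nw(z_I'-z_I)\,\mathbf e$ for $t$ in the middle third of a resampled block $I$;
- $Z_t'=Z_t$ for $t$ outside the resampled blocks.

The probability $\bar{\mathbb P}(E'\mid\mathbf a,\omega)$ equals the conditional probability of $E$ given $\mathbf a$ and the coordinates that are not resampled. So the part of $E$ on which it is below $s$ has probability at most $s$. Let $E_0\subseteq E$ be the event on which it is at least $s$ for all types. Then
$$\bar{\mathbb P}(E_0)\ge1/16-2ks=1/32.\tag{8}$$

By (2), an action $c$ has positive probability exactly when $\mu(a^*=c)>0$. Hence $m(\cdot\mid\omega)$ and $m(\cdot\mid\omega')$ have the same support. Apply Lemma B.2 to them with $h=h_n$, so that $d_t=\log(m_t/m_t')$. Using (7) and integrating over $(\omega,\omega')$, we obtain for each type
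$$\bar{\mathbb E}[\mathbf 1_EY]\le C/h_n.\tag{9}$$

*Step 4: separating feedback from noise.* The teacher is open-loop, so fixing the actions fixes $G_t$. The log-odds of $a$ against $b$ under $\pi^\circ$ are therefore $F_t(Z_t,m_t)$, where
$$F_t(Z,m)=\log\int\mathbf 1_a(\varepsilon m+\kappa G_t)\Lambda_t\,d\mu-\log\int\mathbf 1_b(\varepsilon m+\kappa G_t)\Lambda_t\,d\mu$$
and $\Lambda_t$ is evaluated at $Z$. Write $u_t=\phi_t+\beta_t$, with
$$\phi_t=F_t(Z_t,m_t)-F_t(Z_t,m_t'),\qquad\beta_t=F_t(Z_t,m_t')-F_t(Z_t',m_t').$$

Consider $\phi_t$ first. We have $\partial F_t/\partial\log m=q_a-q_b$, where $q_c\in(0,1]$ is the share of the term $\varepsilon m$ in the integral for arm $c$. The derivative of $q_a-q_b$ in $\log m$ is $(q_a-q_b)(1-q_a-q_b)$. So $q_a-q_b$ keeps its sign, and it changes by a factor of at most 4 when $m$ does.

Let $\theta_t\in[0,1]$ be the value of $|q_a-q_b|$ at $(Z_t,m_t)$. It depends only on $(\mathbf a,\omega)$. On $E\cap E'$ we have $|d_t|\le\log4$, and hence
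$$\theta_t|d_t|/4\le|\phi_t|\le4\theta_t|d_t|.\tag{10}$$

Now consider $\beta_t$. By (1), the derivative of $F_t$ in the direction $\mathbf e$ is
$$\mathrm{Av}_a(r_a-r_b)+\mathrm{Av}_b(r_b-r_a),$$
where $\mathrm{Av}_c$ is the average under the weight $\mathbf 1_c(\varepsilon m+\kappa G_t)\Lambda_t\,d\mu$. Both integrands are nonnegative where their weights are positive. So this derivative is nonnegative, and it changes by a factor of at most 2 when $m$ does. At a regular time, its value at $(Z_t,m_t)$ is at least $By_t/x_t(a)\ge B\Delta$.

Fix $(\mathbf a,\omega)\in E_0$ and a time $t$ in the middle third of a resampled block $I$. The function
$$f(z)=F_t\big(Z_t+nw(z-z_I)\mathbf e,\ \bar G_t/\bar U\big)$$
is nondecreasing and does not depend on $\omega'$. On $E'$, the value $m_t'$ is within a factor 2 of $\bar G_t/\bar U$. Therefore, on $E'$,
$$|\beta_t|\ge\tfrac12|f(z_I')-f(z_I)|\qquad\text{and}\qquad f'(z_I')\ge\Delta\sqrt n/4.$$
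By monotonicity, the set
$$\{z:\ |f(z)-f(z_I)|\le2v_n,\ f'(z)\ge\Delta\sqrt n/4\}$$
has Lebesgue measure at most $16v_n/(\Delta\sqrt n)=s/2$. The normal density is below $1/2$, so
$$\bar{\mathbb P}\big(E',\,|\beta_t|\le v_n\mid\mathbf a,\omega\big)\le s/4.$$
Apply Markov's inequality over the $n\ell$ times of the middle third, and recall that $E'$ has conditional probability at least $s$. With conditional probability at least $s/2$,
$$E'\text{ holds, and }|\beta_t|>v_n\text{ for at least }n\ell/2\text{ times }t\in I.\tag{11}$$

*Step 5: selecting blocks.* Keep $(\mathbf a,\omega)\in E_0$ fixed. Call $\sum_{t\in I}\theta_t^2$ the *weight* of a block $I$, and call $I$ *light* if its weight is at most $3\ell$. Every block of scale 1 is light, so every slot lies in a maximal light block.

Select each light block of the top scale. Also, for each parent of a maximal light block, select the child $I$ of smaller weight, breaking ties arbitrarily, and call the other child $J$ its *partner*. Then $I$ is light. The weight of $J$ exceeds $3\ell/2$, because the parent is not light.

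The selected blocks and their partners cover all slots. At a given scale, the sets $I\cup J$ are disjoint, where $J$ is empty at the top scale.

Let $I$ be a selected block of scale $n$. Resample its type, and suppose that (11) holds. We show that the times in $I\cup J$ contribute at least $1/64$ to $Y$.

1. Suppose $|d_t|\le2h_n$ throughout $I$, as always happens at the top scale. Since $I$ is light, at most $n\ell/4$ of its times have $\theta_t>4/\sqrt n$. At the others, (10) gives $|\phi_t|\le32h_n/\sqrt n=v_n/2$. So at least $n\ell/4$ times have $|u_t|\ge v_n/2$, and hence $e_t\ge1/n$. They contribute at least $\rho\ell/4\ge1/4$.

2. Suppose $|d_t|\ge h_n$ throughout $J$. The block $J$ has the other parity, so $\beta_t=0$ there. By (10), $e_t\ge\theta_t^2/64$. These times contribute at least $3\rho\ell/128\ge1/64$.

3. Otherwise, $|d_t|$ exceeds $2h_n$ somewhere in $I$ and is below $h_n$ somewhere in $J$. This gives a crossing inside $I\cup J$.

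*Step 6: counting.* Fix a type of scale $n$, and let $J_{\#}$ be its number of selected blocks. By Step 5 and (11), on $E_0$ we have
$$\bar{\mathbb E}[Y\mid\mathbf a,\omega]\ge sJ_{\#}/128.$$
Together with (9), this gives
$$\bar{\mathbb E}[\mathbf 1_{E_0}J_{\#}]\le\frac C{sh_n}\le\frac{Ck^2}{\Delta n}.$$
A selected block and its partner cover at most $6n$ slots. Summing over the $2k$ types and using (8), we get
$$n_*/32\le Ck^3/\Delta,$$
where $C$ does not depend on $C_0$. For large $C_0$, this contradicts $n_*\ge C_0k^3/\Delta$. ∎

### B.3 Proof of Proposition 5.3

Let $\alpha_t$ be the probability that the first $t$ actions all equal 1. Arm 1 is uninformative, so this event is independent of $\gamma$, and $\alpha_1=1/2$. On this event, (2) gives the next action probability $\varepsilon\alpha_t/(2\varepsilon\alpha_t+\kappa)$ of being arm 2. Hence
$$\frac1{\alpha_{t+1}}=\frac1{\alpha_t}+\frac{\varepsilon}{\varepsilon\alpha_t+\kappa}\le\frac1{\alpha_t}+\frac\varepsilon\kappa.$$
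Arm 2 is optimal with probability $1/2$, and each pull of arm 1 then costs $1/2$. Therefore
$$\mathrm{Regret}(\pi^\circ)\ge\frac14\sum_{t=1}^T\frac1{2+(t-1)\varepsilon/\kappa}\ge\frac\kappa{4\varepsilon}\log\Big(1+\frac{\varepsilon T}{2\kappa}\Big).\qquad∎$$
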